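\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{defin}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newenvironment{pf}[1][Proof]{\noindent\textit{#1}. }{\hfill$\Box$\par\medskip}

\title{On the size of a structural change and the edge eigenvalues
of autoregressive precision matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately the outlying eigenvalues of an AR$(1)$ precision matrix determine the size of a structural change, measured by the total logarithmic gain of the coefficients over a given baseline. For finitely many upward changes of fixed length, away from the ends of the sample, the answer is a factor of two: the ratios of the gains of two such models with the same outliers, counted with multiplicity, fill exactly the interval $(1/2,2)$. Here the gaps between changes may be constant or divergent. The main tool is a logarithmic inequality of Lieb--Thirring type. It holds at every sample size, for arbitrary scalar or matrix coefficients with unit innovation variance, and isolated upward changes of length one attain it in the limit, whatever their magnitude.
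\end{abstract}

\section{Introduction and main results}\label{sec:intro}

Suppose that we observe $\underline{y}_n=(y_{1,n},\dots,y_{n,n})^\top$, generated by
\begin{equation}\label{eq:model}
y_{t,n}=\rho_{t,n}y_{t-1,n}+z_{t,n},\qquad
\rho_{t,n}=\rho+\sum_{j=1}^m\varepsilon_jI_{E_{j,n}}(t),
\end{equation}
where $y_{0,n}=0$, the noise is white with variance one, and $E_{1,n}<\dots<E_{m,n}$ are disjoint intervals. This is the structural change model (SCM) of \citet{yang}. The eigenvalues $\lambda_1(A_n)\ge\dots\ge\lambda_n(A_n)$ of the precision matrix $A_n=[\mathrm{var}(\underline{y}_n)]^{-1}$ do not depend on the signs of the coefficients. We therefore take $\rho\in(0,1)$, and we keep this baseline fixed.

\begin{assumption}\label{as:scm}
The number $m$, the nonzero magnitudes $\varepsilon_j>-\rho$, and the lengths $h_j=|E_{j,n}|$ do not depend on $n$. The distances from the intervals to both ends of the sample diverge. Each gap between consecutive intervals is either constant or divergent.
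\end{assumption}

A maximal group of intervals linked by constant gaps is a \textit{cluster}. A cluster that consists of one time point is a \textit{single change}. The SCM is \textit{upward} if every $\varepsilon_j$ is positive.

The bulk of the spectrum of $A_n$ fills $[a_\rho,b_\rho]=[(1-\rho)^2,(1+\rho)^2]$. The \textit{outliers} are the limits of $\lambda_j(A_n)$ and $\lambda_{n+1-j}(A_n)$, for fixed $j$, that fall outside this interval. We always count them with multiplicity. \citet{yang} found the two outliers of an upward single change, gave a determinantal equation for longer intervals, and showed that the outliers identify the magnitudes if all changes are known to be single and upward.

In general, neither the number of changes nor their lengths are known. In this article we ask how much the outliers then say about the overall size of the change. We measure the size by the \textit{gain}
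\[
\Gamma=\sum_t\log\frac{\rho_{t,n}}{\rho}=\sum_{j=1}^mh_j\log\Big(1+\frac{\varepsilon_j}{\rho}\Big).
\]
Thus the response after the last change to a shock before the first one is $e^\Gamma$ times its value without changes. A downward change need not produce an outlier \citep[Theorem 3.1]{yang}, so we pose the question for upward models. Our main result answers it.

\begin{theorem}\label{thm:two}
Fix $\rho\in(0,1)$. Let $(\cM,\cM')$ range over all pairs of upward SCMs that have at least one change, satisfy Assumption \ref{as:scm}, and have the same outliers. Then the set of values of $\Gamma(\cM)/\Gamma(\cM')$ is the open interval $(1/2,2)$. This remains true if all $\varepsilon_j$ are required to be smaller than a given positive number.
\end{theorem}

The next definition turns the outliers into explicit bounds for $\Gamma$.

\begin{defin}
The weight of a positive number $\lambda\notin[a_\rho,b_\rho]$ is
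\[
\omega(\lambda)=\operatorname{arccosh}\frac{|\lambda-1+\rho^2|}{2\rho\sqrt\lambda}.
\]
We write $W_-$ and $W_+$ for the total weights of the outliers below $a_\rho$ (left) and above $b_\rho$ (right).
\end{defin}

As we will see, $\omega(\lambda)$ is the gain that a single change needs in order to produce the outlier $\lambda$. For example, raising one coefficient from $0.3$ to $0.5$ produces outliers near $0.453$ and $1.830$, and each has weight $\log(5/3)$. Write $\log_+x=\log(x\vee1)$.

\begin{theorem}\label{thm:bounds}
Under Assumption \ref{as:scm}, we have $\Gamma\le W_-+W_+$ and $W_-\vee W_+\le\sum_t\log_+(\rho_{t,n}/\rho)$. In particular, an upward SCM satisfies
\begin{equation}\label{eq:sandwich}
W_-\vee W_+\ \le\ \Gamma\ \le\ W_-+W_+ .
\end{equation}
\end{theorem}

The two ends of (\ref{eq:sandwich}) differ by a factor of at most two. By Theorem \ref{thm:two}, no other use of the outliers can guarantee a smaller factor. The first inequality in (\ref{eq:sandwich}) is an equality exactly when all clusters are single changes (Theorem \ref{thm:rigid}).

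The upper bound for the weights needs neither a limit nor any structure in the coefficients.

\begin{theorem}\label{thm:finite}
Let $y_t=\Phi_ty_{t-1}+z_t\in\R^q$ for $1\le t\le n$, where $y_0=0$, $\{z_t\}$ is white noise with covariance $I_q$, and the $\Phi_t$ are arbitrary matrices with singular values $\sigma_i(\Phi_t)$. Let $A_n$ be the precision matrix of $(y_1,\dots,y_n)$. Then, for every $\rho\in(0,1)$,
\[
\max\Big\{\sum_{\lambda_j(A_n)<a_\rho}\omega(\lambda_j(A_n)),\ \sum_{\lambda_j(A_n)>b_\rho}\omega(\lambda_j(A_n))\Big\}
\le\sum_{t=2}^n\sum_{i=1}^q\log_+\frac{\sigma_i(\Phi_t)}{\rho}.
\]
\end{theorem}

The closest earlier results are the critical Lieb--Thirring inequalities. For $V\ge0$, the negative eigenvalues of $-d^2/dx^2-V$ satisfy $\frac14\int V\le\sum|E_j|^{1/2}\le\frac12\int V$. The lower bound follows from a trace formula of \citet{zf}, and the upper bound is due to \citet{hlt}. The upper bound was extended to matrix potentials by \citet{hlw} and to Jacobi matrices by \citet{hs}, whose result was sharpened by \citet{lls}. For other moments of Jacobi matrices, see \citet{sch}. Applied to the outliers of an SCM, Theorem 1.1 of \citet{lls} gives
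\[
\sum_\lambda\sqrt{(\lambda-a_\rho)(\lambda-b_\rho)}\le\sum_t|\rho_{t,n}^2-\rho^2|+4\sum_t(\rho_{t,n}-\rho)_+ .
\]
This treats the diagonal and off-diagonal entries of $A_n$ separately, and it is strict for every single change. Also, its left side stays bounded as a left outlier approaches zero, whereas $\omega$ diverges there.

We borrow the induction over eigenvalues from \citet{hlt}, but we apply it to products in place of sums. Their Birman--Schwinger operator, which has constant trace, is replaced by a holomorphic triangular matrix with constant determinant. The bound $\Gamma\le W_-+W_+$ comes from the classical sum rule argument \citep[see][]{ks}, used at two spectral points.

Sharpness of the two bounds in (\ref{eq:sandwich}) does not by itself give Theorem \ref{thm:two}. One sequence of coefficients has to produce both the left and the right outliers, and a model that attains the first bound shares its outliers with no upward model of a different gain. A separate construction is needed.

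Section \ref{sec:weights} introduces the limiting operators, and Section \ref{sec:bounds} proves Theorems \ref{thm:bounds} and \ref{thm:finite}. Section \ref{sec:iden} treats the case of equality, and Section \ref{sec:panel} gives a consequence for panel data. Theorem \ref{thm:two} is proved in Section \ref{sec:proof}. Section \ref{sec:conclusion} concludes, and the Appendix contains the passage to the limit in $n$.

\section{Outliers and their weights}\label{sec:weights}

\subsection{Preliminaries}

Upper signs always refer to the right of the bulk, and lower signs to the left. Let $f(x)=1+\rho^2-\rho(x+x^{-1})$, which maps $\{0<|x|<1\}$ bijectively onto $\C\setminus[a_\rho,b_\rho]$. For $w>0$, define $v=v(w)$ by $\sinh v=\rho\sinh w$, and put
\[
x_\pm(w)=e^{-w\mp v},\qquad \lambda_\pm(w)=(\cosh v\pm\rho\cosh w)^2,\qquad g(w)=e^{2w}-1 .
\]
Since $0<v'(w)<1$, both functions $x_\pm$ are strictly decreasing, and $e^{-2w}<x_+(w)<x_-(w)<1$.

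\begin{lemma}\label{lem:param}
We have $\lambda_+(w)\lambda_-(w)=(1-\rho^2)^2$. The functions $\lambda_+$ and $\lambda_-$ are the inverses of $\omega$ on $(b_\rho,\infty)$ and $(0,a_\rho)$, respectively. For $x=\mp x_\pm(w)$,
\begin{equation}\label{eq:param}
f(x)=\lambda_\pm(w),\qquad \frac{x(x-\rho)}{1-\rho x}=e^{-2w},\qquad x(x-\rho)=\frac{1-x^2}{g(w)} .
\end{equation}
\end{lemma}
\begin{pf}
The product formula follows from $\cosh^2v-\rho^2\cosh^2w=1-\rho^2$. It gives $\sqrt{\lambda_\pm}-(1-\rho^2)/\sqrt{\lambda_\pm}=\pm2\rho\cosh w$, that is, $\omega(\lambda_\pm(w))=w$. Moreover, $\lambda_+$ increases from $b_\rho$ to $\infty$, so $\lambda_-$ decreases from $a_\rho$ to $0$. Expanding $f(x)=1+\rho^2\pm2\rho\cosh(w\pm v)$ gives the first identity in (\ref{eq:param}). Each of the other two is equivalent to $\xi-\xi^{-1}=2\rho\sinh w$ for $\xi=e^wx=\mp e^{\mp v}$, and this is the definition of $v$.
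\end{pf}

\subsection{The limiting operators}

By a \textit{shift} we mean an operator on $\ell^2(\Z;\C^q)$ of the form $(Ty)_t=\Psi_ty_{t-1}$, where all but finitely many of the $q\times q$ matrices $\Psi_t$ are the identity. Let $T_0$ be the shift with $\Psi_t\equiv I$. The powers of a shift are uniformly bounded, so $(I-xT)^{-1}=\sum_{k\ge0}x^kT^k$ for $|x|<1$. Define
\[
A(T)=(I-\rho T)^*(I-\rho T).
\]
This is a positive invertible operator. It differs by finite rank from $A(T_0)$, whose spectrum is $[a_\rho,b_\rho]$. Hence its spectrum outside this interval consists of finitely many eigenvalues, which we call the outliers of $T$. We denote their weights on each side by $w_1^\pm\ge w_2^\pm\ge\cdots$, and we put
\[
n_\pm(w;T)=\#\{j:w_j^\pm>w\},\qquad W_\pm(T)=\sum_jw_j^\pm=\int_0^\infty n_\pm(w;T)\,dw .
\]
Each cluster of an SCM defines a scalar shift. Its entries $\Psi_t=r_t>0$ are the ratios $\rho_{t,n}/\rho$ on the cluster, translated to a fixed position, and $r_t=1$ elsewhere.

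\begin{lemma}\label{lem:limit}
Under Assumption \ref{as:scm}, the outliers of the SCM are those of the shifts of its clusters, pooled with multiplicity. The number of eigenvalues of $A_n$ outside $[a_\rho,b_\rho]$ is bounded, and those that do not converge to outliers approach $[a_\rho,b_\rho]$.
\end{lemma}
\begin{pf}
See Appendix \ref{app:limit}. For clusters made of one interval, compare \citet[Theorem 3.3]{yang}.
\end{pf}

\section{Bounds for the total weight}\label{sec:bounds}

\subsection{Expansive shifts}

Call a shift \textit{expansive} if $D=T^*T-I\ge0$. Upward clusters give expansive shifts. For such a shift, let $C=D^{1/2}$, $Q=(I+D)^{1/2}$, and $U=TQ^{-1}$. The operator $U$ is unitary, because the $\Psi_t$ are square. For complex $x$ with $|x|<1$, define
\begin{equation}\label{eq:N}
G(x)=C(I-xT)^{-1},\qquad N(x)=Q+xG(x)UC=Q+\sum_{k\ge1}x^k\,CT^{k-1}UC .
\end{equation}
The function $N$ is an analogue, for expansive operators, of the characteristic function of \citet{nf}. It maps the finite-dimensional space $\mathcal E=\operatorname{ran}D$ into itself and is the identity on $\mathcal E^\perp$. Let $s_1(x)\ge\dots\ge s_p(x)$ be its singular values on $\mathcal E$, and let $F_k(x)=s_1(x)\cdots s_k(x)$.

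\begin{lemma}\label{lem:N}
For an expansive shift, the following hold.
\begin{itemize}
\item[(a)] Every $s_j(x)$ exceeds one, and $F_p(x)=\prod_t|\det\Psi_t|$.
\item[(b)] We have $s_j(x)=s_j(|x|)$, and every $F_k$ is nondecreasing on $[0,1)$.
\item[(c)] We have $n_\pm(w;T)=\#\{j:s_j(x_\pm(w))>e^w\}$. The number $\lambda_\pm(w)$ is an outlier if and only if $s_j(x_\pm(w))=e^w$ for some $j$. Moreover, $s_j(x_\pm(w_j^\pm))=e^{w_j^\pm}$.
\end{itemize}
\end{lemma}
\begin{pf}
We have $UCQ=TC$, $UC^2U^*=TT^*-I$, and $C+xGT=G$. Therefore
\begin{equation}\label{eq:NN}
\begin{aligned}
NN^*&=I+C^2+xGTC+\bar xCT^*G^*+|x|^2G(TT^*-I)G^*\\
&=I+(C+xGT)(C+xGT)^*-|x|^2GG^*=I+(1-|x|^2)GG^* .
\end{aligned}
\end{equation}
Since $G^*$ is injective on $\mathcal E$, every $s_j$ exceeds one. The operators $Q$ and $C$ preserve the time index, and the $k$th term of the sum in (\ref{eq:N}) advances it by $k$. Thus $N(x)$ is block triangular on $\mathcal E$, with determinant $\det Q|_{\mathcal E}=\prod_t|\det\Psi_t|$. This proves (a).

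For the same reason, $N(e^{i\theta}x)=V_\theta N(x)V_\theta^*$, where $(V_\theta y)_t=e^{it\theta}y_t$. Hence $s_j(x)=s_j(|x|)$. Next, $F_k(x)$ is the norm of the $k$th exterior power of $N(x)|_{\mathcal E}$, which is holomorphic in $x$. By the maximum principle, this radial function is nondecreasing. This proves (b).

For real $x\ne0$, expanding both sides shows that
\[
A(T)-f(x)=\frac\rho x\big[(I-xT)^*(I-xT)-x(x-\rho)D\big].
\]
Taking $x=\mp x_\pm(w)$ and using (\ref{eq:param}), we obtain
\[
\pm\big(\lambda_\pm(w)-A(T)\big)=\frac{\rho}{|x|}\,(I-xT)^*\Big[I-\frac{1-x^2}{g(w)}\,G^*G\Big](I-xT).
\]
Congruence by an invertible operator preserves the nullity and the number of negative eigenvalues. By (\ref{eq:NN}), the nonzero eigenvalues of $(1-x^2)G^*G$ are the numbers $s_j(x)^2-1$. This gives the first two assertions of (c). In particular, $w_j^\pm>w$ if and only if $s_j(x_\pm(w))>e^w$, and the last assertion follows by continuity.
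\end{pf}

\begin{prop}\label{prop:exp}
An expansive shift satisfies $W_\pm(T)\le\sum_t\log|\det\Psi_t|$.
\end{prop}
\begin{pf}
Fix a side, and let $w_1\ge\dots\ge w_k$ be all the weights on it. By Lemma \ref{lem:N}(c), $k\le p$. The numbers $x_j=x_\pm(w_j)$ are nondecreasing in $j$. By Lemma \ref{lem:N}(b,c), we have $F_1(x_1)=e^{w_1}$ and
\begin{equation}\label{eq:chain}
F_j(x_j)=F_{j-1}(x_j)\,e^{w_j}\ge F_{j-1}(x_{j-1})\,e^{w_j},\qquad 2\le j\le k .
\end{equation}
With Lemma \ref{lem:N}(a), this gives $e^{w_1+\dots+w_k}\le F_k(x_k)\le F_p(x_k)=\prod_t|\det\Psi_t|$.
\end{pf}

\subsection{General shifts and proof of Theorem \ref{thm:finite}}

We remove the assumption $D\ge0$ by a dilation. This is the reason for allowing matrix entries even when the process is scalar.

\begin{prop}\label{prop:gen}
Every shift satisfies $W_\pm(T)\le\sum_t\sum_i\log_+\sigma_i(\Psi_t)$.
\end{prop}
\begin{pf}
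Let $\mathcal T=\{t:\Psi_t\ne I\}$. For $t\in\mathcal T$, the singular value decomposition gives $\Psi_t=X_tM_t$, where $\|X_t\|\le1$ and $M_t$ is Hermitian with eigenvalues $\sigma_i(\Psi_t)\vee1$. The Halmos dilation
\[
\widetilde X_t=\begin{pmatrix}X_t&(I-X_tX_t^*)^{1/2}\\(I-X_t^*X_t)^{1/2}&-X_t^*\end{pmatrix}
\]
is unitary. Enlarge $\C^q$ by one auxiliary copy of $\C^q$ for each $t\in\mathcal T$. For $t\in\mathcal T$, let $\widetilde\Psi_t$ act as $\widetilde X_t(M_t\oplus I)$ on the original copy and copy $t$, and as the identity on the others. Put $\widetilde\Psi_t=I$ for $t\notin\mathcal T$. The resulting shift $\widetilde T$ is expansive, and $|\det\widetilde\Psi_t|=\det M_t$.

Let $\iota$ be the embedding of the original sequence space. An auxiliary copy interacts with the original one at only one time, so a component that leaves the original copy never returns to it. Hence $T^k=\iota^*\widetilde T^k\iota$ for all $k\ge0$, and
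\[
(I-\rho T)^{\pm1}=\iota^*(I-\rho\widetilde T)^{\pm1}\iota .
\]
By the min-max principle, $n_\pm(w;T)$ is the largest dimension of a subspace on which $\|(I-\rho T)^{\pm1}y\|>\lambda_\pm(w)^{\pm1/2}\|y\|$ for all $y\ne0$. Therefore $n_\pm(w;T)\le n_\pm(w;\widetilde T)$. Integrate in $w$ and apply Proposition \ref{prop:exp} to $\widetilde T$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:finite}]
Take $\Psi_t=\Phi_t/\rho$ for $2\le t\le n$, $\Psi_1=\Psi_{n+1}=0$, and $\Psi_t=I$ otherwise. The sequences supported on $\{1,\dots,n\}$ form a reducing subspace for $T$. On this subspace $I-\rho T$ maps the observations to the innovations, so $A(T)$ restricts to $A_n$. Now apply Proposition \ref{prop:gen}.
\end{pf}

\subsection{The lower bound and proof of Theorem \ref{thm:bounds}}

\begin{prop}\label{prop:low}
A scalar shift with entries $r_t>0$ satisfies $\sum_t\log r_t\le W_-(T)+W_+(T)$.
\end{prop}
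\begin{pf}
Put $\Pi=\prod_tr_t$. The equation $A(T)y=f(x)y$ reads
\[
r_{t+1}y_{t+1}+r_ty_{t-1}=\big(x+x^{-1}+\rho(r_{t+1}^2-1)\big)y_t .
\]
Let $y$ be the solution that equals $x^{-t}$ for large negative $t$. For $x\notin\{0,\pm1\}$, write $y_t=\alpha(x)x^{-t}+\beta(x)x^t$ for large positive $t$. We need four facts about $\alpha$.

First, the functions $p_t=x^ty_t$ are polynomials in $x$ with $r_{t+1}p_{t+1}(0)=p_t(0)$, and $(1-x^2)\alpha=p_{t+1}-x^2p_t$ for large $t$. Hence $\alpha$ is rational, has no pole in the open unit disc, and satisfies $\alpha(0)=1/\Pi$.

Second, let $x=\rho$. Then $f(x)=0$, so $\zeta_t=y_t-\rho r_ty_{t-1}$ satisfies $\zeta_t=\rho r_{t+1}\zeta_{t+1}$. The sequence $\rho^t\zeta_t$ equals $1-\rho^2$ for large negative $t$ and $(1-\rho^2)\alpha(\rho)$ for large positive $t$. Hence $\alpha(\rho)=1/\Pi$ as well.

Third, let $|x|=1$ and $x\ne\pm1$. The recursion then has real coefficients, so $r_{t+1}\operatorname{Im}(y_t\bar y_{t+1})$ is constant in $t$. Comparing the two ends gives $|\alpha|^2-|\beta|^2=1$, and so $|\alpha(x)|\ge1$.

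Fourth, for $0<|x|<1$ we have $\alpha(x)=0$ exactly when $f(x)$ is an eigenvalue of $A(T)$. These zeros $\xi_j$ are therefore real. They are also simple. Indeed, if $\alpha'(\xi_j)=0$, then $\partial_xy\in\ell^2$ at $x=\xi_j$. Pairing $(A(T)-f(\xi_j))\partial_xy=f'(\xi_j)y$ with $y$ then gives $f'(\xi_j)=0$, which is false.

Let $B(x)=\prod_j(x-\xi_j)/(1-\xi_jx)$. The rational function $B/\alpha$ has no pole in the disc and is bounded by one on the circle. Hence $|B|\le|\alpha|$ in the disc. By (\ref{eq:param}),
\[
e^{-2(W_-(T)+W_+(T))}=\prod_j\frac{\xi_j(\xi_j-\rho)}{1-\rho\xi_j}=|B(0)B(\rho)|\le\alpha(0)\alpha(\rho)=\Pi^{-2}.
\]
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:bounds}]
Apply Propositions \ref{prop:gen} and \ref{prop:low} to each cluster, and add the results using Lemma \ref{lem:limit}.
\end{pf}

\section{Parameter identification}\label{sec:iden}

Theorem 4.1 of \citet{yang} identifies the magnitudes when all changes are assumed to be single. The next result shows that, among upward models, this assumption can itself be read from the outliers.

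\begin{theorem}\label{thm:rigid}
For an upward SCM satisfying Assumption \ref{as:scm}, the following are equivalent:
\begin{itemize}
\item[(i)] every cluster is a single change;
\item[(ii)] $W_-=\Gamma$;
\item[(iii)] $W_+=\Gamma$;
\item[(iv)] the outliers, with multiplicity, are invariant under $\lambda\mapsto(1-\rho^2)^2/\lambda$.
\end{itemize}
In this case the magnitudes are the numbers $\rho(e^{\omega(\lambda)}-1)$, where $\lambda$ runs over the right outliers.
\end{theorem}
\begin{pf}
By Lemma \ref{lem:param}, (iv) says that the left and right weights coincide. Consider a cluster with $p$ changed coefficients. Since $s_1(x)\ge s_1(0)>1$, Lemma \ref{lem:N}(c) shows that it has at least one and at most $p$ outliers on each side. If $p=1$, then $N(x)$ is the constant $r_t$, so both weights equal $\log r_t$. Hence (i) implies all the other assertions.

Now let $p\ge2$. In the coordinate basis of $\mathcal E$, the matrix $N(x)$ is lower triangular. Its diagonal is constant and positive, and each entry below the diagonal is a positive multiple of a positive power of $x$. Perron's theorem, applied to $NN^*$, shows that on $(0,1)$ we have $s_1>s_2$ and $s_1$ is strictly increasing.

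If a side has $k=1$ outlier, then $F_k<F_p$ in the proof of Proposition \ref{prop:exp}. If it has $k\ge2$, then $s_1>s_2$ forces $x_1<x_2$, and (\ref{eq:chain}) is strict for $j=2$. So the proposition is strict on both sides for this cluster, and (ii) and (iii) fail.

Finally, for $w=w_1^+$ we have $s_1(x_-(w))>s_1(x_+(w))=e^w$, and hence $w_1^->w_1^+$. Discard the single changes, which contribute the same weights to both sides. If any cluster remains, the largest remaining left weight exceeds every remaining right weight, so (iv) fails.
\end{pf}

\section{Bounds on the gain in a panel time series}\label{sec:panel}

Let $\widehat A_n$ be a symmetric estimator of the precision matrix of a scalar AR$(1)$ process, and consider the event
\[
\mathcal A_n=\Big\{\max_j|\lambda_j(\widehat A_n)-\lambda_j(A_n)|\le\eta_n\Big\}.
\]
Events of this form are studied for panel data in \citet[Section 5]{yang}. Let $\omega_+$ and $\omega_-$ equal $\omega$ on $(b_\rho,\infty)$ and $(0,a_\rho)$, respectively, and vanish elsewhere. For known $\rho$, define
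\[
\widehat W_\pm=\sum_j\omega_\pm\big(\lambda_j(\widehat A_n)\mp\eta_n\big).
\]

\begin{corollary}
For arbitrary coefficients, $\widehat W_-\vee\widehat W_+\le\sum_t\log_+|\rho_{t,n}/\rho|$ on $\mathcal A_n$. If Assumption \ref{as:scm} holds, $\eta_n\to0$, and $P(\mathcal A_n)\to1$, then $\widehat W_\pm\to W_\pm$ in probability.
\end{corollary}
\begin{pf}
On $\mathcal A_n$, the $j$th term of $\widehat W_\pm$ is at most $\omega_\pm(\lambda_j(A_n))$ by monotonicity. Theorem \ref{thm:finite} gives the first claim. By Lemma \ref{lem:limit}, only boundedly many terms are then nonzero. The second claim follows from that lemma and the continuity of $\omega_\pm$ on $(0,\infty)$.
\end{pf}

\section{Proof of Theorem \ref{thm:two}}\label{sec:proof}

We compare long weak intervals, for which $W_\pm$ is close to $\Gamma/2$, with clusters that are nearly single changes, for which $W_\pm$ is close to $\Gamma$. The difficulty is to make their outliers agree exactly. There are five steps.
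\begin{itemize}
\item[1.] We construct clusters of two time points with prescribed outliers.
\item[2.] We show that a discrepancy of one outlier can be repaired with a gain proportional to its weight.
\item[3.] We find a family of intervals whose left and right weights have the same asymptotics.
\item[4.] We reproduce most of these outliers by Step 1 and repair the rest by Step 2.
\item[5.] We determine the set of ratios.
\end{itemize}

Let $\delta_0>0$ be small. It is chosen in Step 1, and any smaller value also works. In this section, a \textit{model} is an upward SCM, possibly with $m=0$, that satisfies Assumption \ref{as:scm} and has all coefficients at most $\rho e^{2\delta_0}$. The sum of two models is formed by placing their clusters at divergent distances from each other.

Let $\sL_w$ and $\sR_w$ be formal symbols for a left and a right outlier of weight $w$. We record the outliers of a model $\cM$ as an element $[\cM]$ of the free abelian group on these symbols. Both $\Gamma(\cM)$ and, by Lemma \ref{lem:limit}, $[\cM]$ are additive.

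\subsubsection*{Step 1}

We claim that there are $K_1$ and $\delta_0$, with $K_1\delta_0\le1$, for which the following hold.
\begin{itemize}
\item[(A)] For $0<w\le\delta_0$ and $0\le\delta\le\delta_0$, some upward cluster has outliers exactly $\sL_{(1+\delta)w}+\sR_w$ and gain at most $(1+K_1\delta)w$.
\item[(B)] There are upward clusters of arbitrarily small gain with exactly one left and two right outliers.
\end{itemize}
Consider the cluster with $r_0^2=1+d_1$, $r_\ell^2=1+d_2$, and $r_t=1$ otherwise, where $d_1,d_2>0$. Put $S=d_1+d_2$ and $P=d_1d_2$. The gain is $\frac12\log(1+S+P)$, and
\[
N(x)=\begin{pmatrix}r_0&0\\ \sqrt P\,x^\ell&r_\ell\end{pmatrix}.
\]
For real $x$, the matrix $NN^*$ has trace $2+S+Px^{2\ell}$ and determinant $1+S+P$. By Lemma \ref{lem:N}(c), a number $u>0$ is a weight on the side $\pm$ if and only if
\begin{equation}\label{eq:twopoint}
S=g(u)+Pk_\pm(u),\qquad\text{where}\quad k_\pm(u)=\frac{1-e^{2u}x_\pm(u)^{2\ell}}{g(u)} .
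\end{equation}

In (A), a single change covers $\delta=0$. For $\delta>0$, put $w'=(1+\delta)w$ and $\ell=\lceil1/w\rceil$. As $(w,\delta)\to(0,0)$, we have $\ell w\to1$ and $v(w)/w\to\rho$. Hence
\[
2wk_+(w)\to1-e^{-2(1+\rho)},\qquad 2wk_-(w')\to1-e^{-2(1-\rho)} .
\]
The first limit is the larger one. So, for small $\delta_0$, we may define
\[
P=\frac{g(w')-g(w)}{k_+(w)-k_-(w')},\qquad S=g(w)+Pk_+(w),
\]
and we get $0<P=O(\delta w^2)$ and $2w\le S=g(w)+O(\delta w)$. The implied constants depend only on $\rho$. For small $\delta_0$ we have $S^2>4P$, so $S$ and $P$ come from positive numbers $d_1,d_2$. By (\ref{eq:twopoint}), the cluster has the outliers $\sR_w$ and $\sL_{w'}$. Its gain is $w+O(\delta w)$.

Suppose that it has a further outlier, of weight $u$. Proposition \ref{prop:exp} gives $u=O(\delta w)$. Since $x_\pm(u)>e^{-2u}$ and $g(u)\ge2u$, we have $k_\pm(u)\le2\ell$. Then (\ref{eq:twopoint}) gives $S\le g(u)+2\ell P=O(\delta w)$. For small $\delta_0$ this contradicts $S\ge2w$, and (A) follows.

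For (B), take $\ell>1/\rho$ and $d_1=d_2=2/\ell$. The gain is $\log(1+2/\ell)$. We have $s_1s_2=1+2/\ell$ and $s_1-s_2=2x^\ell/\ell$, so $s_2(x_\pm(u))>e^u$ if and only if
\[
g(u)<\frac2\ell\big(1-e^{-(\ell-1)u\mp\ell v(u)}\big).
\]
With the upper sign, the right side has slope $2(1+\rho-1/\ell)>2=g'(0)$ at $u=0$, so the inequality holds for small $u$. With the lower sign, the right side is less than $2u$, so the inequality never holds. Each side has a first outlier, and Lemma \ref{lem:N}(c) now gives (B).

\subsubsection*{Step 2}

For an element $Z$ of the group, define
\[
\|Z\|=\inf\big\{\Gamma(\cC)+\Gamma(\cC'):\ \cC,\cC'\text{ are models and }Z=[\cC']-[\cC]\big\}\in[0,\infty].
\]
This function is even and subadditive. We claim that, for some $K_2=K_2(\delta_0)$,
\begin{equation}\label{eq:cost}
\|\sL_w\|\vee\|\sR_w\|\le K_2w,\qquad 0<w\le\delta_0 .
\end{equation}
A single change gives $\|\sL_w+\sR_w\|\le w$. If $u\le w\le(1+\delta_0)u$, then (A) gives
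\[
\|\sL_w-\sL_u\|\le\|\sL_w+\sR_u\|+\|\sL_u+\sR_u\|\le3w .
\]
For arbitrary $u\le w$, descend from $w$ to $u$ by successive factors $(1+\delta_0)^{-1}$, with a shorter last step. Summing a geometric series gives $\|\sL_w-\sL_u\|\le3(1+\delta_0^{-1})w$.

By (B), some cluster of gain at most $w$ has outliers $Y=\sL_{u_1}+\sR_{u_2}+\sR_{u_3}$. Proposition \ref{prop:exp} gives $u_1,u_2,u_3\le w$. In the identity
\[
\sL_w=\sum_{i=2}^3\big\{(\sL_w-\sL_{u_i})+(\sL_{u_i}+\sR_{u_i})\big\}-(\sL_w-\sL_{u_1})-Y ,
\]
the value of $\|\cdot\|$ on each of the six terms is at most a constant times $w$. This bounds $\|\sL_w\|$. Since $\sR_w=(\sL_w+\sR_w)-\sL_w$, we obtain (\ref{eq:cost}).

\subsubsection*{Step 3}

Let $T^{(i)}$ be the shift of one interval of length $h=i^3$, with $r_1=\dots=r_h=r=\exp(i^{-4})$. Its gain is $1/i$. Throughout, $i\ge i_0$ with $i_0$ large. Fix a side and put $\kappa=1\pm\rho$. Define $\theta_i(w)\in[0,\pi]$ by
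\[
4\rho r\sin^2\frac{\theta_i(w)}2=\Big[\pm\big((1\pm\rho r)^2-\lambda_\pm(w)\big)\Big]_+ .
\]
Taylor expansion gives
\begin{equation}\label{eq:taylor}
\pm\big((1\pm\rho r)^2-\kappa^2\big)=2\rho\kappa i^{-4}+O(i^{-8}),\qquad
\pm\big(\lambda_\pm(w)-\kappa^2\big)=\rho\kappa^2w^2+O(w^4).
\end{equation}
Since $\|T^{(i)}\|=r<1/\rho$, the spectrum of $A(T^{(i)})$ lies in $[(1-\rho r)^2,(1+\rho r)^2]$. By (\ref{eq:taylor}) and the monotonicity of $\lambda_\pm$, there is $K_3=K_3(\rho)$ such that, on both sides,
\begin{equation}\label{eq:support}
\theta_i(w)\le K_3i^{-2}\ \text{ for all }w,\qquad \theta_i(w)=n_\pm(w;T^{(i)})=0\ \text{ for }w\ge K_3i^{-2}.
\end{equation}
We take $i_0$ so large that $i_0^{-4}\vee K_3i_0^{-2}\le\delta_0$.

Delete from $A(T^{(i)})$ the entries that link the sites $-1,0$ and the sites $h-1,h$. This perturbation has two positive and two negative eigenvalues. What remains consists of two half-line Toeplitz operators with spectrum $[a_\rho,b_\rho]$ and one $h\times h$ Toeplitz block with eigenvalues
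\[
(1\pm\rho r)^2\mp4\rho r\sin^2\frac{k\pi}{2(h+1)},\qquad 1\le k\le h .
\]
Therefore
\begin{equation}\label{eq:count}
\big|n_\pm(w;T^{(i)})-i^3\theta_i(w)/\pi\big|\le3 .
\end{equation}
In particular, $T^{(i)}$ has $O(i)$ outliers.

Let $\nu_\pm(w)=\sum_{i\ge i_0}n_\pm(w;T^{(i)})$. By (\ref{eq:support}), only $O(w^{-1/2})$ indices contribute. Writing $s=i\sqrt w$, we get from (\ref{eq:count}) that
\[
w\,\nu_\pm(w)=\frac{\sqrt w}{\pi}\sum_{i\ge i_0}s^3\,\frac{\theta_i(w)}{w}+O(\sqrt w).
\]
This is a Riemann sum with mesh $\sqrt w$. By (\ref{eq:support}), the summand is at most $K_3s$ and vanishes for $s\ge\sqrt{K_3}$. By (\ref{eq:taylor}), it tends to $s(2\kappa-\kappa^2s^4)_+^{1/2}$ as $w\to0$, uniformly for $s$ in compact subsets of $(0,\infty)$. Hence
\[
\lim_{w\to0}w\,\nu_\pm(w)=\frac1\pi\int_0^\infty s\,(2\kappa-\kappa^2s^4)_+^{1/2}\,ds
=\frac1{2\pi\kappa}\int_0^{\sqrt{2\kappa}}\sqrt{2\kappa-\tau^2}\,d\tau=\frac14 .
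\]
The limit is the same on both sides. So, if $u_1^\pm\ge u_2^\pm\ge\cdots$ are the pooled weights of all the $T^{(i)}$, then
\begin{equation}\label{eq:harmonic}
u_j^-\sim u_j^+\sim\frac1{4j},\qquad j\to\infty .
\end{equation}

Let $\cM_H$ be the model whose clusters are the intervals with $i_0\le i\le H$, and let $J=\lfloor H^2/(8K_3)\rfloor$. For large $H$ we have $u_J^\pm>K_3H^{-2}$. By (\ref{eq:support}), the first $J$ pooled weights on each side therefore belong to $\cM_H$. The other outliers of $\cM_H$ are $O(H^2)$ in number, and each has weight $O(H^{-2})$. Consequently, as $H\to\infty$,
\begin{equation}\label{eq:MH}
\Gamma(\cM_H)\sim\log H,\qquad W_\pm(\cM_H)=\sum_{j\le J}u_j^\pm+O(1)\sim\tfrac12\log H .
\end{equation}

\subsubsection*{Step 4}

Fix $\delta\in(0,\delta_0/2)$ and let $j^*=\lceil(1+\delta)j\rceil$. The map $j\mapsto j^*$ is injective. By (\ref{eq:harmonic}), there is $j_0$ such that $1\le u_j^-/u_{j^*}^+\le1+2\delta$ for all $j\ge j_0$. For each $j\ge j_0$ with $j^*\le J$, use (A) to choose a cluster whose only outliers have left weight $u_j^-$ and right weight $u_{j^*}^+$. Let $\mathcal P_H$ be the model formed by these clusters. Then
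\[
\Gamma(\mathcal P_H)\le(1+2K_1\delta)\,W_+(\cM_H)=\big(\tfrac12+K_1\delta+o(1)\big)\log H .
\]
By (\ref{eq:harmonic}), $W_-(\mathcal P_H)\sim\frac12\log H$ and $W_+(\mathcal P_H)\sim\frac1{2(1+\delta)}\log H$. The element $Z=[\cM_H]-[\mathcal P_H]$ is a sum of symbols with nonnegative coefficients and with weights at most $\delta_0$. By (\ref{eq:MH}), its total weight is less than $\delta\log H$ for large $H$. Thus (\ref{eq:cost}) gives $\|Z\|<K_2\delta\log H$. This means that there are models $\cC$ and $\cC'$ with
\[
[\cM_H+\cC]=[\mathcal P_H+\cC'],\qquad \Gamma(\cC')\le K_2\delta\log H .
\]
The two models in brackets have exactly the same outliers, and
\[
\frac{\Gamma(\cM_H+\cC)}{\Gamma(\mathcal P_H+\cC')}\ge\frac{1+o(1)}{\frac12+(K_1+K_2)\delta}.
\]
The constants $K_1$ and $K_2$ do not depend on $\delta$. Taking $\delta$ small and then $H$ large, we obtain ratios above any given number less than two.

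\subsubsection*{Step 5}

Adding the same single changes, of total gain $c\ge0$, to two models with equal outliers keeps their outliers equal. It turns the ratio $\Gamma/\Gamma'$ into $(\Gamma+c)/(\Gamma'+c)$. By Step 4, every ratio in $(1,2)$ therefore occurs. The ratio $1$ occurs trivially, and exchanging the models gives $(1/2,1)$. Since $\delta_0$ can be arbitrarily small, so can all the magnitudes.

Conversely, take any two upward SCMs as in the theorem, with gains $\Gamma,\Gamma'>0$. By (\ref{eq:sandwich}), $\Gamma\le W_-+W_+\le2\Gamma'$. If $\Gamma=2\Gamma'$, then $W_+=\Gamma'$, so the common outliers satisfy condition (iv) of Theorem \ref{thm:rigid}. That theorem, applied to the first model, gives $\Gamma=W_+=\Gamma'$, a contradiction. Hence $\Gamma<2\Gamma'$, and by symmetry $\Gamma'<2\Gamma$. \hfill$\Box$

\section{Concluding remarks and extensions}\label{sec:conclusion}

For upward SCMs satisfying Assumption \ref{as:scm}, the outliers locate the gain within a factor of two, and this factor is optimal for every baseline $\rho\in(0,1)$. Our construction uses pairs of changes at a constant distance. If all gaps are required to diverge, as in Assumption 3.1 of \citet{yang}, then both inequalities in (\ref{eq:sandwich}) are still sharp, by Theorem \ref{thm:rigid} and (\ref{eq:MH}). We have not determined the set of ratios in that smaller class.

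The proof of Proposition \ref{prop:gen} for right outliers does not use $\rho<1$. Take $r_{t+1}^2=1+V_t/\rho$, with $V\ge0$ finitely supported, and let $\rho\to\infty$. Then $(A(T)-1-\rho^2)/\rho$ converges in norm to the discrete Schr\"odinger operator with potential $V$, and $2\rho\,\omega(1+\rho^2+\rho E)\to\sqrt{E^2-4}$ for $E>2$. The sharp bound $\sum_{E>2}\sqrt{E^2-4}\le\sum_tV_t$ of \citet[Theorem 2.8]{hs} is thus a limiting case of the proposition.

\appendix
\section{Proof of Lemma \ref{lem:limit}}\label{app:limit}

We have $A_n=L_n^\top L_n$, where $L_n$ is unit lower bidiagonal with subdiagonal entries $-\rho_{t,n}$. Let $A_{0,n}$ be this matrix for $m=0$. In that case $\|L_n-I\|\le\rho$, so the spectrum of $A_{0,n}$ lies in $[a_\rho,b_\rho]$.

For large $n$, the difference $A_n-A_{0,n}$ consists of disjoint diagonal blocks $\Delta_c$, one for each cluster $c$. These blocks do not depend on $n$, and $\Delta_c$ is a translate of $A(T_c)-A(T_0)$, where $T_c$ is the shift of the cluster. The rank of the difference is bounded. Hence so is the number of eigenvalues of $A_n$ outside $[a_\rho,b_\rho]$.

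For $\lambda\in\C\setminus[a_\rho,b_\rho]$, the ratio
\[
\frac{\det(A_n-\lambda)}{\det(A_{0,n}-\lambda)}=\det\big(I+(A_n-A_{0,n})(A_{0,n}-\lambda)^{-1}\big)
\]
is a determinant of fixed size. It involves only the entries of the resolvent whose indices lie in the blocks. For a polynomial $\phi$ and large $n$, these entries of $\phi(A_{0,n})$ agree with those of $\phi(A(T_0))$ within a block and vanish between different blocks. Moreover, $(\,\cdot\,-\lambda)^{-1}$ can be approximated on $[a_\rho,b_\rho]$ by polynomials, to any accuracy, with a degree that is locally uniform in $\lambda$. Hence the ratio converges locally uniformly to
\[
\prod_c\det\big(I+\Delta_c(A(T_0)-\lambda)^{-1}\big).
\]
By the Weinstein--Aronszajn formula \citep[Section IV.6]{kato}, the zeros of the factor indexed by $c$ are the eigenvalues of $A(T_c)$ outside $[a_\rho,b_\rho]$, with multiplicity. Since $\sup_n\|A_n\|<\infty$, Hurwitz's theorem gives the remaining assertions. \hfill$\Box$

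\begin{thebibliography}{99}

\bibitem[Hundertmark et~al.(2000)]{hlw}
D.~Hundertmark, A.~Laptev, and T.~Weidl. New bounds on the Lieb--Thirring constants. \textit{Invent. Math.}, 140:693--704, 2000.

\bibitem[Hundertmark et~al.(1998)]{hlt}
D.~Hundertmark, E.~H. Lieb, and L.~E. Thomas. A sharp bound for an eigenvalue moment of the one-dimensional Schr\"odinger operator. \textit{Adv. Theor. Math. Phys.}, 2:719--731, 1998.

\bibitem[Hundertmark and Simon(2002)]{hs}
D.~Hundertmark and B.~Simon. Lieb--Thirring inequalities for Jacobi matrices. \textit{J. Approx. Theory}, 118:106--130, 2002.

\bibitem[Kato(1976)]{kato}
T.~Kato. \textit{Perturbation Theory for Linear Operators}. Springer, second edition, 1976.

\bibitem[Killip and Simon(2003)]{ks}
R.~Killip and B.~Simon. Sum rules for Jacobi matrices and their applications to spectral theory. \textit{Ann. of Math.}, 158:253--321, 2003.

\bibitem[Laptev et~al.(2021)]{lls}
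A.~Laptev, M.~Loss, and L.~Schimmer. On a conjecture by Hundertmark and Simon. arXiv:2012.13793, version of May 2021.

\bibitem[Schimmer(2015)]{sch}
L.~Schimmer. Spectral inequalities for Jacobi operators and related sharp Lieb--Thirring inequalities on the continuum. \textit{Comm. Math. Phys.}, 334:473--505, 2015.

\bibitem[Sz.-Nagy and Foias(1970)]{nf}
B.~Sz.-Nagy and C.~Foias. \textit{Harmonic Analysis of Operators on Hilbert Space}. North-Holland, 1970.

\bibitem[Yang(2021)]{yang}
J.~Yang. On the edge eigenvalues of the precision matrices of nonstationary autoregressive processes. arXiv:2109.02204, 2021. Numbering refers to the revised version with this title.

\bibitem[Zakharov and Faddeev(1971)]{zf}
V.~E. Zakharov and L.~D. Faddeev. Korteweg--de Vries equation: a completely integrable Hamiltonian system. \textit{Funct. Anal. Appl.}, 5:280--287, 1971.

\end{thebibliography}

\end{document}
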